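# Learning Adversarial Linear Mixture MDPs from One Imaginary State per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial linear mixture Markov decision processes (MDPs) with unknown transition and hidden trajectories. Before each episode, the learner names one state. Afterwards it learns only whether that state was visited and, if so, the loss incurred there. This feedback is suggested by the imaginary next state of Zhao et al. (2023). We give an algorithm with expected regret $\widetilde O(dH^2\sqrt{SK}+S\sqrt{HAK}+dS^2)$ against an oblivious adversary, where $d$ is the feature dimension, $H$ is the horizon, and $S$, $A$, $K$ are the numbers of states, actions and episodes. For $d\le S/H$ and large $K$, we also prove a lower bound $\Omega(dH^{3/2}\sqrt{SK}+S\sqrt{HAK})$. In this range, the two bounds determine the minimax regret in $d$, $S$, $A$ and $K$ up to logarithmic factors. The algorithm is not computationally efficient.

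## 1 Introduction

In an adversarial linear mixture MDP, the transition is a fixed but unknown linear combination of known features, and the losses change arbitrarily between episodes. Zhao et al. (2023) initiated the study of this model under bandit feedback. Their estimator has an unusual feature. At each step it selects an *imaginary next state* and keeps one bit about the true next state, namely whether the two agree.

Later work treats this as a waste of information, and Li et al. (2024) improve the regret by using the entire next state. We go in the opposite direction. The estimator of Zhao et al. still needs the trajectory, because its regressor depends on the state-action pair from which each transition starts. A learner that deploys a policy but can monitor only one location, such as one junction of a road network, does not have this information. This suggests the following question:

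*What is the minimax regret if one imaginary state is all that the learner observes of an episode?*

Two obstacles arise. First, the learner never sees a transition, and the kernel need not be identifiable. For example, if a layer has the uniform distribution under every policy, all action-independent doubly stochastic kernels leaving it produce the same feedback. Second, the losses are seen with unknown probabilities. Dividing by upper bounds on these probabilities, as is usual, charges every state for its own worst-case model.

We answer the question up to logarithmic factors and a factor $\sqrt H$, for $d\le S/H$ and large $K$. For the first obstacle, we show that occupancy errors and certain one-step residuals control each other. Each residual compares two members of a $d$-dimensional linear family, so a potential argument applies. For the second, we repeat a policy and an imaginary state over a random group of episodes. For all but rare states, the group almost certainly contains a visit, and the unknown probability then has almost no effect on the estimate.

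**Table 1:** Regret bounds with unknown transition, omitting logarithmic factors and lower-order terms.

| Reference | Model | Observed per episode | Regret |
|---|---|---|---|
| Zhao et al. (2023) | Linear mixture | Trajectory and its losses | $dS^2\sqrt K+\sqrt{HSAK}$ |
| Li et al. (2024); Li & Tsuchiya (2026a) | Linear mixture | Trajectory and its losses | $dS^{3/2}\sqrt{HK}+\sqrt{HSAK}$ |
| Li & Tsuchiya (2026b); Zhang (2026) | Tabular | Trajectory and its losses | $H\sqrt{SAK}$ |
| Zhuo et al. (2026) | Tabular, stochastic | Total reward only | Exponential in $H$ |
| **Theorem 1** | Linear mixture | One imaginary state | $dH^2\sqrt{SK}+S\sqrt{HAK}$ |
| **Theorem 2** ($d\le S/H$) | Linear mixture | One imaginary state | $\Omega(dH^{3/2}\sqrt{SK}+S\sqrt{HAK})$ |

## 2 Related Work

**RL with Adversarial Losses.** Our algorithm uses mirror descent over occupancy measures (Zimin & Neu, 2013) and upper occupancy bounds (Jin et al., 2020). The optimal tabular rate with observed trajectories is due to Li & Tsuchiya (2026b) and Zhang (2026).

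Our loss estimator is closest to geometric resampling (Neu & Bartók, 2016), which Kulkarni et al. (2026) and Li & Tsuchiya (2026b) adapt to unknown transitions. They reweight later trajectories by likelihood ratios, which cannot be computed from our feedback. Self-normalized policy optimization (Levy et al., 2026) and randomly split blocks (Zhang, 2026) are also related.

**RL with Restricted Observations.** Efroni et al. (2021) hide the individual rewards but reveal the trajectory. Zhuo et al. (2026) reveal only the total reward and show that exponential dependence on the horizon is then necessary. Estimating an uncontrolled Markov chain from its marginals is a classical problem (Lee et al., 1970). These results do not give a regret bound for our feedback.

**RL with Function Approximation.** Linear mixture MDPs are usually learned by value-targeted regression (Ayoub et al., 2020), which requires observed transitions. We use likelihood-based confidence sets, and Lemma 1 follows their standard analysis (Chen et al., 2022; Liu et al., 2023). Lemma 4 adapts the bucketing argument of Russo & Van Roy (2013) to the Hellinger distance.

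## 3 Preliminaries

**Episodic adversarial MDPs.** The state space $\mathcal S$ is the disjoint union of layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, with $H\ge2$. An episode visits one state of each layer. Let $S=|\mathcal S|$, let $\mathcal A$ be a set of $A$ actions, and let $\Pi$ be the set of maps $\mathcal S\to\mathcal A$. The learner may randomize over $\Pi$. This covers stochastic policies, since no state is visited twice. The losses $\ell_1,\dots,\ell_K:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance.

**Linear mixture MDPs.** We use the normalization of Zhao et al. (2023).

**Definition 1.** *Features $\phi(s'|s,a)\in\mathbb R^d$ of Euclidean norm at most $1$ and a bound $B\ge1$ are known. For $h\le H-2$, let $\Theta_h$ consist of all $\vartheta$ with $\|\vartheta\|_2\le B$ such that $\langle\phi(\cdot|s,a),\vartheta\rangle$ is a distribution on $\mathcal S_{h+1}$ for every $(s,a)\in\mathcal S_h\times\mathcal A$. The true transition is given by an unknown $\theta^*\in\Theta=\prod_h\Theta_h$.*

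**Imaginary-state feedback.** In episode $k$, the learner chooses $\pi_k\in\Pi$ and $x_k\in\mathcal S$. The policy is executed, but its trajectory is not reported. The learner is told whether $x_k$ was visited, which we call a *hit*. After a hit, it also receives $\ell_k(x_k,\pi_k(x_k))$.

**Notation.** Put $\iota=\ln(4BSAK)$, so that $\iota>2$. The Hellinger distance is $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2\le\sqrt2$. It bounds the total variation distance and does not increase under a stochastic matrix.

### 3.1 Occupancy Measures

Let $q^{\theta,\pi}(s)$ and $q^{\theta,\pi}(s,a)$ be the probabilities of visiting $s$ and $(s,a)$ under parameter $\theta$ and policy $\pi$. Let $q_h^{\theta,\pi}$ be the state distribution in layer $h$, viewed as a row vector. We omit $\theta$ when $\theta=\theta^*$. The regret is
$$R(K)=\sum_{k=1}^K\langle q^{\pi_k}-q^*,\ell_k\rangle,$$
where $q^*=q^{\pi^*}$ and $\pi^*\in\Pi$ minimizes $\sum_k\langle q^\pi,\ell_k\rangle$.

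Let $P_h^{\theta,\pi}$ be the transition matrix from layer $h$ to layer $h+1$. Define the *occupancy error* and the *residual* by
$$e_h(\theta,\pi)=\mathrm{Hel}\big(q_h^{\theta,\pi},q_h^\pi\big),\qquad r_h(\theta,\pi)=\mathrm{Hel}\big(q_h^\pi P_h^{\theta,\pi},q_{h+1}^\pi\big).$$

## 4 Algorithm

Let $n=2^J$ be the smallest power of two with $n\ge(S/H)^2$. Then $n<2(S/H)^2$ and $J+1\le3\iota$. Algorithm 1 runs $T=\lfloor K/(2n)\rfloor$ blocks of $2n$ episodes and plays arbitrarily afterwards. Its parameters are
$$\beta=4dH\iota,\qquad \eta=\frac nS\sqrt{\frac H{\iota AK}}.$$
Below, $D(q,q')=\sum_{s,a}\big(q\ln(q/q')-q+q'\big)(s,a)$, with the usual conventions at zero.

> **Algorithm 1: Imaginary-State Relative Entropy Policy Search (IS-REPS)**
>
> Set $\mathcal C_1=\Theta$ and $\widetilde q_1(s,a)=1/(|\mathcal S_h|A)$ for $s\in\mathcal S_h$. For $t=1,\dots,T$:
>
> 1. Let $\widehat q_t$ minimize $D(\cdot,\widetilde q_t)$ over $\mathcal Q_t=\mathrm{conv}\{q^{\theta,\pi}:\theta\in\mathcal C_t,\ \pi\in\Pi\}$.
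> 2. Write $\widehat q_t=\mathbb E_{(\theta,\pi)\sim w_t}[q^{\theta,\pi}]$, with $w_t$ finitely supported on $\mathcal C_t\times\Pi$.
> 3. Draw $N$ uniformly from $\{1,2,4,\dots,n\}$. Split the block uniformly at random into $n$ *model episodes* and $n/N$ *groups* of $N$ episodes.
> 4. Independently for every model episode and every group, draw $(\theta,\pi)\sim w_t$ and a uniform $x\in\mathcal S$. Play $(\pi,x)$ in that episode, or throughout that group.
> 5. Compute $\mathcal C_{t+1}$ by (1) and $\widehat\ell_t$ by (2). Set $\widetilde q_{t+1}=\widehat q_t\exp(-\eta\widehat\ell_t)$.

### 4.1 Confidence Sets

Number the model episodes $i=1,2,\dots$, and let $(\pi^i,x^i)$ be the choice in the $i$-th one. Its likelihood $L_i(\theta)$ is $q^{\theta,\pi^i}(x^i)$ after a hit and $1-q^{\theta,\pi^i}(x^i)$ otherwise. Set
$$\mathcal C_{t+1}=\Big\{\theta\in\mathcal C_t:\ \prod_{i\le tn}L_i(\theta)\ge e^{-\beta}\max_{\theta'\in\mathcal C_t}\prod_{i\le tn}L_i(\theta')\Big\}.\tag{1}$$
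These sets are nonempty, compact and nested.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-2/K$ on which, for every $t$, we have $\theta^*\in\mathcal C_t$ and*
$$\sum_{i\le(t-1)n}\sum_h e_h(\theta,\pi^i)^2\le4S\beta\qquad\text{for all }\theta\in\mathcal C_t.$$

### 4.2 Loss Estimators

We estimate the average loss $\bar\ell_t$ of block $t$. Let $g_N(z)=1-(1-z)^N$, the probability of at least one hit in $N$ trials. For $p>0$, let $N(p)$ be the smallest power of two that is at least $\iota/p$, capped at $n$.

For a group with draw $(\theta,\pi,x)$, put
$$p=q^{\theta,\pi}(x),\qquad u=\max_{\theta'\in\mathcal C_t}q^{\theta',\pi}(x).$$
The group is *used* if $p>0$, $N=N(p)$, and it contains a hit. A used group contributes
$$\frac{(J+1)S}{n\,\widehat q_t(x,\pi(x))}\cdot\frac{Np}{g_N(u)}\cdot\big(\text{average of the losses observed in the group}\big)\tag{2}$$
to coordinate $(x,\pi(x))$. The vector $\widehat\ell_t$ is the sum of these contributions.

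## 5 Analysis

### 5.1 Regret Upper Bound

**Theorem 1.** *For every MDP satisfying Definition 1 and every loss sequence, IS-REPS satisfies*
$$\mathbb E[R(K)]=O\big(\iota^2dH^2\sqrt{SK}+\iota^{3/2}S\sqrt{HAK}+\iota^3dS^2\big).$$

*Proof sketch.* Given the earlier blocks, each episode of block $t$ has expected occupancy measure $\bar q_t=\mathbb E_{w_t}[q^\pi]$. Write
$$\langle\bar q_t-q^*,\bar\ell_t\rangle=\underbrace{\langle\widehat q_t-q^*,\widehat\ell_t\rangle}_{\mathrm{Reg}_t}+\underbrace{\langle\bar q_t,\bar\ell_t\rangle-\langle\widehat q_t,\widehat\ell_t\rangle}_{\mathrm{Bias}_{1,t}}+\underbrace{\langle q^*,\widehat\ell_t-\bar\ell_t\rangle}_{\mathrm{Bias}_{2,t}}.\tag{3}$$
Mirror descent controls the first term. While $\theta^*\in\mathcal C_t$, the third term has nonpositive mean, and the second is controlled by the width in Lemma 2. Appendix B gives the full proof. ∎

**Remark 1.** The transition term grows as $\sqrt S$, compared with $S^2$ in Zhao et al. (2023) and $S^{3/2}$ in Li et al. (2024), although both observe trajectories. The loss term is $\sqrt S$ times theirs. Theorem 2 shows that neither of our exponents of $S$ can be improved.

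#### 5.1.1 Bounding the Occupancy Measure Difference

Define the *width* $W_t(\pi)=\max_{\theta\in\mathcal C_t}\max_he_h(\theta,\pi)$. Let $\mathcal I_t$ index the model episodes of block $t$.

**Lemma 2.** *On $\mathcal E$,*
$$\sum_{t=1}^T\sum_{i\in\mathcal I_t}W_t(\pi^i)=O\big(\iota^2dH\sqrt{SK}+\iota^3dHn\big).$$

**Remark 2.** Lemma 2 of Zhao et al. (2023) derives accuracy of occupancy measures from accuracy of the kernel. Here the kernels in $\mathcal C_t$ may remain far apart forever, and only their residuals shrink.

### 5.2 Regret Lower Bound

**Theorem 2.** *Let $H\ge4$, $S\ge3H$, $A\ge2$, $d\ge3$ and $B\ge\sqrt2$, and put $\bar d=\min\{d,S/H\}$. For every $K$ and every learner with imaginary-state feedback, there are an MDP satisfying Definition 1 and a loss sequence such that*
$$\mathbb E[R(K)]=\Omega\Big(\min\big\{HK,\ \bar dH^{3/2}\sqrt{SK}+S\sqrt{HAK}\big\}\Big).$$

*Proof sketch.* In one instance, about $\bar dH$ binary decisions each move a little probability from bad states to good states. The effect is spread over many states, so any one of them reveals little. In a second instance, every state carries its own bandit problem, and the learner can watch only one at a time. Appendix C gives the full proof. ∎

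**Remark 3.** For $d\le S/H$ and $K\ge S^3+S^2A$, the theorems match up to logarithmic factors and $\sqrt H$. If also $d\le\sqrt{SA/H^3}$, they match in $H$ too.

The cost of hiding the trajectory can exceed the factor $\sqrt S$ that subsampling would suggest. Take constant $H$, $A=2$, $d\asymp S$ and large $K$. The regret is $\widetilde O(\sqrt{SK})$ with trajectories (Li & Tsuchiya, 2026b; Zhang, 2026), but $\Omega(S^{3/2}\sqrt K)$ with one imaginary state.

## 6 Conclusions

At constant horizon, for $d=O(S)$ and large $K$, the minimax regret with one imaginary state is $\widetilde\Theta(d\sqrt{SK}+S\sqrt{AK})$. We have not closed the factor $\sqrt H$ in the transition term or determined the rate for all larger $d$. Our upper bound holds in expectation against an oblivious adversary, and the algorithm optimizes over non-convex likelihood sets. Whether the same rate is attainable in polynomial time, or against an adaptive adversary, remains open.

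## A Auxiliary Lemmas

**Proof of Lemma 1.** Let $\varepsilon=K^{-2}$. Take an $(\varepsilon/S)$-net inside each $\Theta_h$, and let $\mathcal N$ be the product of these nets. They can be chosen so that $|\mathcal N|\le(1+2BSK^2)^{dH}\le e^{2dH\iota}$. For any $\theta,\theta'\in\Theta$,
$$\|q_{h+1}^{\theta,\pi}-q_{h+1}^{\theta',\pi}\|_1\le\|q_h^{\theta,\pi}-q_h^{\theta',\pi}\|_1+|\mathcal S_{h+1}|\,\|\theta_h-\theta_h'\|_2.$$
Hence each $\theta$ has a representative $\theta'\in\mathcal N$ with $|q^{\theta,\pi}(x)-q^{\theta',\pi}(x)|\le\varepsilon$ for all $\pi$ and $x$.

Let $\mathcal G_i$ be generated by the earlier blocks, the earlier model episodes and $\pi^i$. Given $\mathcal G_i$, the state $x^i$ is uniform. For $\theta'\in\mathcal N$, define
$$X_i=\frac{L_i(\theta')+\varepsilon}{L_i(\theta^*)},\qquad a_i=\mathbb E\big[\sqrt{X_i}\,\big|\,\mathcal G_i\big].$$
The running products of $X_i/(1+2\varepsilon)$ and of $\sqrt{X_i}/a_i$ are nonnegative supermartingales. Also $\ln(K|\mathcal N|)+2\varepsilon K\le\beta$. By Ville's inequality and a union bound, with probability at least $1-2/K$, all $\theta'\in\mathcal N$ and all $m$ satisfy
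$$\sum_{i\le m}\ln X_i\le\beta,\qquad\sum_{i\le m}\big(\tfrac12\ln X_i-\ln a_i\big)\le\beta.$$
Call this event $\mathcal E$. The first inequality gives $\prod_{i\le m} L_i(\theta)\le e^\beta\prod_{i\le m} L_i(\theta^*)$ for every $\theta\in\Theta$, so $\theta^*$ is never removed.

Now take $\theta\in\mathcal C_t$, its representative $\theta'$, and $m=(t-1)n$. By (1), $\sum_{i\le m}\ln X_i\ge-\beta$. The second inequality then yields
$$\sum_{i\le m}(1-a_i)\le-\sum_{i\le m}\ln a_i\le3\beta/2.$$
On the other hand, $L_i(\theta')+\varepsilon\le L_i(\theta)+2\varepsilon$. Summing over the two outcomes for each value of $x^i$, and keeping only the hit term of the Hellinger distance, gives
$$a_i\le1-\frac1{2S}\sum_{x\in\mathcal S}\Big(\sqrt{q^{\theta,\pi^i}(x)}-\sqrt{q^{\pi^i}(x)}\Big)^2+2\sqrt\varepsilon.$$
The sum over $x$ equals $\sum_he_h(\theta,\pi^i)^2$. The quantity in the lemma is therefore at most $2S(3\beta/2+2)\le4S\beta$. ∎

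**Lemma 3.** *For all $\theta\in\Theta$ and $\pi\in\Pi$, we have $\max_he_h\le\sum_hr_h$ and $\sum_hr_h^2\le4\sum_he_h^2$.*

*Proof.* The triangle inequality and contraction under $P_h^{\theta,\pi}$ give
$$|e_{h+1}-r_h|\le\mathrm{Hel}\big(q_h^{\theta,\pi}P_h^{\theta,\pi},\ q_h^\pi P_h^{\theta,\pi}\big)\le e_h.$$
Since $e_0=0$, iterating $e_{h+1}\le e_h+r_h$ proves the first claim. Summing $r_h^2\le2e_h^2+2e_{h+1}^2$ proves the second. ∎

**Lemma 4 (Hellinger potential).** *Let $\Gamma\subset\mathbb R^d$ lie in the Euclidean ball of radius $B$ about the origin. Let $\Psi_1,\dots,\Psi_m$, with $m\le K$, be matrices with at most $S$ rows, each row of norm at most $1$. Suppose that $\Psi_i\vartheta$ is a distribution for all $i$ and all $\vartheta\in\Gamma$. Fix $\vartheta^*\in\Gamma$ and put $f_i(\vartheta)=\mathrm{Hel}(\Psi_i\vartheta,\Psi_i\vartheta^*)^2$. Then any $\vartheta_1,\dots,\vartheta_m\in\Gamma$ satisfy*
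$$\sum_{i\le m}\frac{f_i(\vartheta_i)}{1+\sum_{j<i}f_j(\vartheta_i)}=O(d\iota^3).$$

*Proof.* Write $\delta_i=f_i(\vartheta_i)\le2$. Indices with $\delta_i\le1/K$ contribute at most $1$ in total, so we consider only the others.

*Step 1: a linear test for each index.* Let $p=\Psi_i\vartheta^*$ and $p'=\Psi_i\vartheta_i$. With $0/0=0$, define
$$c_x=\frac{\sqrt{p'_x}-\sqrt{p_x}}{\sqrt{p'_x}+\sqrt{p_x}}\in[-1,1],\qquad y_i=\frac{\Psi_i^\top c}{\delta_i}.$$
Then $\langle y_i,\vartheta_i-\vartheta^*\rangle=1$, $\|y_i\|_2\le SK$ and $\sum_xc_x^2p_x\le\delta_i$.

For $\vartheta\in\Gamma$ and $z=\Psi_i\vartheta$, we have
$$z_x-p_x=2\sqrt{p_x}(\sqrt{z_x}-\sqrt{p_x})+(\sqrt{z_x}-\sqrt{p_x})^2.$$
Put $\xi=f_i(\vartheta)/\delta_i$. By Cauchy–Schwarz, $|\langle y_i,\vartheta-\vartheta^*\rangle|\le2\sqrt\xi+\xi$. Considering $\xi\le1$ and $\xi>1$ separately, we obtain
$$f_i(\vartheta)\ge\frac{\delta_i}9\min\big\{1,\langle y_i,\vartheta-\vartheta^*\rangle^2\big\}.\tag{4}$$

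*Step 2: buckets.* Divide the indices into $O(\iota)$ classes according to $\delta_i\in(\delta,2\delta]$, where $\delta\in\{1,1/2,1/4,\dots\}$. Fix one class. Let $\lambda=1/(8B^2)$, and for a set $F$ of indices let $M_F=\lambda I+\sum_{j\in F}y_jy_j^\top$.

Process the class in increasing order, starting from empty buckets numbered $1,2,\dots$. Put $i$ into the first bucket $F$ with $\|y_i\|_{M_F^{-1}}^2>1$. An empty bucket always qualifies, because $\|y_i\|_2\ge1/(2B)$. Each insertion at least doubles $\det M_F$. Hence each bucket holds at most $d\log_2(1+8B^2S^2K^3)=O(d\iota)$ indices.

Suppose $i$ passes over a bucket $F$, and write $v=\vartheta_i-\vartheta^*$. Then
$$1=\langle y_i,v\rangle^2\le\|v\|_{M_F}^2\le\tfrac12+\sum_{j\in F}\langle y_j,v\rangle^2.$$
So $\sum_{j\in F}\min\{1,\langle y_j,v\rangle^2\}\ge1/2$, and (4) gives $\sum_{j\in F}f_j(\vartheta_i)\ge\delta/18$. An index in bucket $b$ therefore contributes at most
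$$\frac{2\delta}{1+(b-1)\delta/18}\le\frac{36}b.$$
Summing over $b\le K$ gives $O(d\iota^2)$ for each class. ∎

## B Omitted Analysis of the Regret Upper Bound

Let $\mathbb E_t$ denote expectation given the history before block $t$. Put $\chi_t=\mathbf 1\{\theta^*\in\mathcal C_t\}$. This indicator is determined before block $t$ and is nonincreasing in $t$.

### B.1 Proof of Lemma 2

For $i\in\mathcal I_t$, let $\theta^i$ maximize $\sum_hr_h(\theta,\pi^i)$ over $\mathcal C_t$, and call the maximum $V_i$. Lemma 3 gives $W_t(\pi^i)\le\min\{V_i,\sqrt2\}$. Define
$$\gamma_i=\sum_h\frac{r_h(\theta^i,\pi^i)^2}{1+\sum_{j<i}r_h(\theta^i,\pi^j)^2},\qquad G_t=\sum_{i\in\mathcal I_t}\gamma_i,\qquad U_t=\sum_{i\in\mathcal I_t}V_i^2.$$
For each $h$, apply Lemma 4 with $\Gamma=\Theta_h$ and with the rows of $\Psi_i$ equal to
$$\sum_{s\in\mathcal S_h}q^{\pi^i}(s)\,\phi(s'|s,\pi^i(s))^\top,\qquad s'\in\mathcal S_{h+1}.$$
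For this choice, $f_i(\theta_h)=r_h(\theta,\pi^i)^2$. It follows that $G:=\sum_tG_t=O(dH\iota^3)$.

By Cauchy–Schwarz,
$$V_i^2\le\gamma_i\Big(H+\sum_{j<i}\sum_hr_h(\theta^i,\pi^j)^2\Big).$$
On $\mathcal E$, the indices $j$ from earlier blocks contribute at most $16S\beta$, by Lemmas 1 and 3. Each $j\in\mathcal I_t$ contributes at most $V_j^2$, because $\theta^i\in\mathcal C_t$. Summing over $i\in\mathcal I_t$ gives
$$U_t\le G_t(17S\beta+U_t).$$
Blocks with $G_t\le1/2$ thus satisfy $U_t\le34S\beta G_t$, and there are at most $2G$ other blocks. Applying Cauchy–Schwarz to the former blocks, we conclude that
$$\sum_t\sum_{i\in\mathcal I_t}W_t(\pi^i)\le\sqrt{34KS\beta G}+2\sqrt2\,nG.$$
Substituting $\beta$ and the bound on $G$ finishes the proof. ∎

### B.2 Bounding the Bias Terms

**Lemma 5.** *If $\chi_t=1$, then $\mathbb E_t[\mathrm{Bias}_{2,t}]\le0$ and*
$$\mathbb E_t[\mathrm{Bias}_{1,t}]\le3H\,\mathbb E_{w_t}[W_t(\pi)]+H/K.$$

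*Proof.* Fix a draw $(\theta,\pi)$ and a state $s$. Abbreviate $p=q^{\theta,\pi}(s)$ and $q=q^\pi(s)$, and let $u$ be as in Section 4.2. Since $\chi_t=1$, we have $u\ge\max\{p,q\}$. Define $\rho=g_{N(p)}(q)/g_{N(p)}(u)\in[0,1]$ if $p>0$, and $\rho=0$ otherwise.

*Step 1: the mean of the estimator.* In a group of size $N$ playing $(\pi,s)$, the hits are independent with probability $q$. Take the average observed loss to be zero when there is no hit. By symmetry, each episode of the group has expected weight $g_N(q)/N$ in this average. The group is a uniformly random $N$-subset of the block, and the losses are fixed. So the average has mean $g_N(q)\bar\ell_t(s,\pi(s))$.

Each size $N$ has probability $1/(J+1)$, there are $n/N$ groups, and each names $s$ with probability $1/S$. Substituting into (2) gives
$$\widehat q_t(s,a)\,\mathbb E_t[\widehat\ell_t(s,a)]=\bar\ell_t(s,a)\,\mathbb E_{w_t}\big[q^{\theta,\pi}(s,a)\rho\big].\tag{5}$$
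Since $\rho\le1$ and $\widehat\ell_t$ vanishes wherever $\widehat q_t$ does, $\mathbb E_t[\widehat\ell_t]\le\bar\ell_t$. This proves the first claim. Equation (5) also gives
$$\mathbb E_t[\mathrm{Bias}_{1,t}]=\mathbb E_{w_t}\Big[\sum_s(q-p\rho)\,\bar\ell_t(s,\pi(s))\Big].\tag{6}$$

*Step 2: a bound for one state.* We claim that
$$q-p\rho\le(q-p)_++\frac pK+\frac2{\sqrt n}\big(\sqrt u-\sqrt q\big).\tag{7}$$
This is immediate if $p=0$ or $q=0$, so assume both are positive.

Suppose first that $N(p)\ge\iota/p$. Then $\rho\ge g_{N(p)}(q)$, so $1-\rho\le e^{-\iota q/p}$. Convexity on $[0,1]$ and monotonicity give $e^{-\iota z}\le(1-z)_++e^{-\iota}$ for all $z\ge0$. Hence
$$q-p\rho=(q-p)+p(1-\rho)\le(q-p)_++p/K.$$

Otherwise $N(p)=n$. For $0<z<1$, the inequality $(1-z)^{-j}\ge1+jz$ gives
$$\frac{zg_n'(z)}{g_n(z)}=\frac n{\sum_{j=0}^{n-1}(1-z)^{-j}}\le\frac2{2+(n-1)z}\le\frac2{1+nz}\le\frac1{\sqrt{nz}}.$$
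Therefore
$$q(1-\rho)\le q\ln\frac{g_n(u)}{g_n(q)}\le\int_q^u\frac{zg_n'(z)}{g_n(z)}\,dz\le\frac2{\sqrt n}\big(\sqrt u-\sqrt q\big).$$
Now (7) follows from $q-p\rho=(q-p)\rho+q(1-\rho)$.

*Step 3: summing over states.* The right side of (7) is nonnegative, so it bounds each summand of (6). We have $\sum_s(q-p)_+\le HW_t(\pi)$ and $\sum_sp=H$. Also $\sqrt u-\sqrt q\le W_t(\pi)$ for each $s$. Since $S/\sqrt n\le H$, the second claim follows. ∎

### B.3 Bounding the Reg Term

**Lemma 6.** *We have $2n\,\mathbb E\big[\sum_t\chi_t\mathrm{Reg}_t\big]\le10\,\iota^{3/2}S\sqrt{HAK}$.*

*Proof.* Suppose $\chi_t=1$, and fix $(s,a)$ with $\widehat q_t(s,a)>0$. A used group has $Np\le2\iota$ and $u\ge p$, so
$$\frac{Np}{g_N(u)}\le\frac{Np}{1-e^{-Np}}\le1+Np\le3\iota.$$
Replace all observed losses by $1$, which can only increase $\widehat\ell_t(s,a)$. Given $N$, the contributions of the groups are then independent, and each is at most $b=9\iota^2S/(n\widehat q_t(s,a))$.

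Let $m_N$ be the conditional mean of their sum. By (5) with unit losses, the average of $m_N$ over $N$ is at most $1$. In particular, $m_N\le J+1\le3\iota$. Thus
$$\mathbb E_t[\widehat\ell_t(s,a)^2]\le\mathbb E_N[bm_N+m_N^2]\le b+3\iota.$$
Summing over pairs and using $n<2(S/H)^2$,
$$\mathbb E_t\big[\langle\widehat q_t,\widehat\ell_t^{\,2}\rangle\big]\le\frac{9\iota^2S^2A}n+3\iota H\le\frac{15\iota^2S^2A}n.\tag{8}$$

The set $\mathcal Q_t$ is compact and convex. The Pythagorean inequality for relative entropy (Csiszár, 1975) states that
$$D(q,\widehat q_t)+D(\widehat q_t,\widetilde q_t)\le D(q,\widetilde q_t)\qquad\text{for all }q\in\mathcal Q_t.$$
As the sets are nested, these divergences are finite by induction. If $\chi_t=1$, then $q^*\in\mathcal Q_t$, and
$$\begin{aligned}D(q^*,\widetilde q_{t+1})-D(q^*,\widetilde q_t)&\le\eta\langle q^*,\widehat\ell_t\rangle+\langle\widehat q_t,e^{-\eta\widehat\ell_t}-1\rangle\\&\le-\eta\,\mathrm{Reg}_t+\frac{\eta^2}2\langle\widehat q_t,\widehat\ell_t^{\,2}\rangle.\end{aligned}$$
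The blocks with $\chi_t=1$ form an initial segment, so this telescopes. Using $D(q^*,\widetilde q_1)\le H\iota$, (8) and $T\le K/(2n)$, we get
$$2n\,\mathbb E\Big[\sum_t\chi_t\mathrm{Reg}_t\Big]\le\frac{2nH\iota}\eta+\frac{15\eta\iota^2S^2AK}{2n}.$$
The choice of $\eta$ gives the claim. ∎

### B.4 Proof of Theorem 1

The episodes after block $T$ cost at most $2nH$. By Lemma 1, the blocks with $\chi_t=0$ cost at most $2H$ in expectation. For the remaining blocks, (3) and Lemmas 5 and 6 give
$$\mathbb E[R(K)]\le10\,\iota^{3/2}S\sqrt{HAK}+6H\,\mathbb E\Big[\sum_tn\,\mathbb E_{w_t}[W_t(\pi)]\Big]+2nH+3H.$$
The $n$ model episodes of block $t$ draw their policies from $w_t$. So the expectation on the right equals $\mathbb E\big[\sum_t\sum_{i\in\mathcal I_t}W_t(\pi^i)\big]$. Lemma 2 bounds this sum on $\mathcal E$, and the complement of $\mathcal E$ adds at most $2\sqrt2$ to its expectation. Since $nH^2<2S^2$, the theorem follows. ∎

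## C Omitted Analysis of the Regret Lower Bound

Both instances hide one preferred action in each of many states. Let $\mathcal J\subseteq\mathcal S$ and $\mathcal A'\subseteq\mathcal A$, with $A'=|\mathcal A'|\ge2$. Environments are indexed by $\sigma\in(\mathcal A'\cup\{\bot\})^{\mathcal J}$, where $\bot$ means that no action is preferred. In environment $\sigma$, the feedback to $(\pi,x)$ is a fresh draw from a law $Q_\sigma(\pi,x)$. Let $\sigma^{-j}$ be $\sigma$ with $\sigma_j$ replaced by $\bot$. A *mistake* is a pair $(k,j)$ with $j\in\mathcal J$ and $\pi_k(j)\ne\sigma_j$.

**Lemma 7.** *Let $\mathcal X_j\subseteq\mathcal S$ for $j\in\mathcal J$, with no state in more than $\alpha|\mathcal J|$ of these sets. Suppose that for all $\sigma\in(\mathcal A')^{\mathcal J}$ and all $j,\pi,x$,*
$$\mathrm{KL}\big(Q_{\sigma^{-j}}(\pi,x)\,\|\,Q_\sigma(\pi,x)\big)\le\kappa\,\mathbf 1\{\pi(j)=\sigma_j,\ x\in\mathcal X_j\}.$$
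*If $256\kappa\alpha K\le A'$ and $\sigma$ is uniform on $(\mathcal A')^{\mathcal J}$, then every learner makes at least $K|\mathcal J|/4$ mistakes in expectation.*

*Proof.* Let $T_j$ count the episodes with $x_k\in\mathcal X_j$. Since $\sum_jT_j\le\alpha|\mathcal J|K$, at most $|\mathcal J|/8$ indices have $T_j>8\alpha K$.

Fix $j$ and the other coordinates of $\sigma$. Consider a censored run, in which every use of $\mathcal X_j$ after the first $\lfloor8\alpha K\rfloor$ is reported as having no hit. It coincides with the true run whenever $T_j\le8\alpha K$.

By the chain rule, the divergence between the censored runs under $\sigma^{-j}$ and $\sigma$ is at most $\kappa$ times the expected number, under $\sigma^{-j}$, of uncensored uses with $\pi_k(j)=\sigma_j$. Its average over $\sigma_j$ is therefore at most $8\kappa\alpha K/A'\le1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. Hence, for every $k$,
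$$\Pr[\pi_k(j)=\sigma_j]\le\Pr[T_j>8\alpha K]+\frac1{A'}+\frac18.$$
The average of the right side over $j$ is at most $3/4$. ∎

**Proof of Theorem 2.** Let $M=\lfloor S/(3H)\rfloor$. We pad both instances to $S$ states with unreachable states, and to dimension $d$ with zero features. We use the bound
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.$$

*Instance 1: unknown transition.* Let $m=\min\{M,\lfloor(d-1)/2\rfloor\}$, so that $m=\Omega(\bar d)$. Each layer $1,\dots,H-1$ has $m$ *choice* states, $M$ *good* states and $M$ *bad* states. The loss is $1$ in bad states and $0$ elsewhere. Let $\mathcal J$ be the choice states in layers $1,\dots,\lfloor H/2\rfloor$, and let $A'=2$. The other choice states have $\sigma_j=\bot$.

Each transition first selects a type, and then a uniform state of that type in the next layer. The type probabilities are as follows, with $\epsilon\in(0,1]$:

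| From | Choice | Good | Bad |
|---|---|---|---|
| $s_0$ | $1/2$ | $1/4$ | $1/4$ |
| Good state | $0$ | $1$ | $0$ |
| Bad state | $0$ | $0$ | $1$ |
| Choice state $j$, action $a$ | $1-\frac1H$ | $\frac{1+\epsilon\mathbf 1\{a=\sigma_j\}}{2H}$ | $\frac{1-\epsilon\mathbf 1\{a=\sigma_j\}}{2H}$ |

This is a linear mixture of dimension $1+2m\le d$. The first feature is the kernel with $\epsilon=0$, and its coefficient is $1$. Each pair $(j,a)$, with $j$ a choice state of the layer and $a\in\mathcal A'$, has one further feature. It equals $\pm\epsilon\sqrt m/(2HM)$ on transitions from $(j,a)$ to good and bad states respectively, and zero elsewhere. Its coefficient is $\mathbf 1\{a=\sigma_j\}/\sqrt m$. The feature vectors have norm at most $1$, and the parameters have norm at most $\sqrt2$.

A state $j\in\mathcal J$ in layer $h$ is visited with probability $(1-1/H)^{h-1}/(2m)$ under every policy. This lies in $[1/(4m),1/(2m)]$. The costs of mistakes therefore add, and each is at least
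$$\frac1{4m}\cdot\frac\epsilon{2H}\cdot(H-1-h)\ge\frac\epsilon{32m}.$$

Each good or bad state is visited with probability in $[1/(4M),3/(4M)]$. Replacing $\sigma_j$ by $\bot$ changes this probability by at most $\epsilon/(4mHM)$, and only if $\pi(j)=\sigma_j$. All other visit probabilities are unchanged. So the divergence bound of Lemma 7 holds with $\mathcal X_j=\mathcal S$, $\alpha=1$ and $\kappa=\epsilon^2/(m^2H^2M)$.

The choice $\epsilon=\min\{1,\frac{mH}{12}\sqrt{M/K}\}$ meets the condition of that lemma. The expected regret, averaged over $\sigma$, is then at least
$$\frac{Km\lfloor H/2\rfloor}4\cdot\frac\epsilon{32m}=\Omega\big(\min\{HK,\ \bar dH^{3/2}\sqrt{SK}\}\big).$$

*Instance 2: unknown losses.* Each layer $1,\dots,H-1$ has $M$ states, and all transitions are uniform, so one feature suffices. Let $\mathcal J$ contain these $(H-1)M$ states, and let $\mathcal A'=\mathcal A$. Draw the losses $\ell_k(j,a)$ in advance as independent Bernoulli variables with mean $1/2-\epsilon\mathbf 1\{a=\sigma_j\}$, where $\epsilon\le1/4$. All other losses are zero.

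A named state of $\mathcal J$ is hit with probability $1/M$. So the divergence bound of Lemma 7 holds with $\mathcal X_j=\{j\}$, $\alpha=1/|\mathcal J|$ and $\kappa=6\epsilon^2/M$. The choice $\epsilon=\min\{\frac14,\frac M{40}\sqrt{(H-1)A/K}\}$ meets its condition.

Relative to the policy $\sigma$, each mistake costs $\epsilon/M$ in expectation. The expected regret, averaged over $\sigma$ and the losses, is therefore at least
$$\frac{K(H-1)\epsilon}4=\Omega\big(\min\{HK,\ S\sqrt{HAK}\}\big).$$

In each instance, some fixed environment and loss sequence attain at least the average. Taking the larger of the two bounds proves the theorem. ∎
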